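# A short convergence proof for the origin-based algorithm for convex combined travel forecasting models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The origin-based algorithm of Bar-Gera and Boyce (2003) solves convex models that combine travel demand with user-equilibrium assignment. A short, self-contained proof of its convergence is given. Link costs are assumed to be separable, non-negative, non-decreasing and continuously differentiable. The demand function is bounded, continuous and derived from a continuously differentiable strictly convex function. The second derivative estimates used by the algorithm lie between two positive constants. The proof shows that, up to a vanishing error, each iteration applies the Bellman–Ford shortest route inequality to the maximum cost labels. Closed maps and limits of subnetworks are not needed. The same inequalities show that the objective error after $k$ iterations is $O(1/k)$.

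*Keywords:* Combined models; Origin-based assignment; Convergence; Shortest routes

## 1. Introduction

A comparison of transportation projects is meaningful only if the differences between forecasts come from the projects, and not from the point at which a computation was stopped. Planners therefore need algorithms that are known to converge. Those who modify such algorithms also need proofs that show which features are responsible for convergence.

Convex formulations of equilibrium with variable demand begin with Beckmann et al. (1956). Evans (1976) gave a convergent algorithm for combined distribution and assignment. Bar-Gera (2002) introduced origin-based assignment, which confines the flow from each origin to an acyclic subnetwork and is related to the routing methods of Gallager (1977) and Bertsekas et al. (1984). Bar-Gera and Boyce (2003) added an update of origin–destination (O–D) flows, and their Theorem 1 states that the resulting algorithm solves the convex combined model. Xu et al. (2008) proved convergence for a different O–D update, and Nie (2012) revised the second derivative estimate. Boyles et al. (2025) give a textbook account of this family of methods.

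The proof of Bar-Gera and Boyce rests on five lemmas, three of which are imported from Bar-Gera (2002). It establishes that the algorithmic maps are closed. It then extracts a subsequence along which a whole block of consecutive iterates converges and the corresponding subnetworks are fixed, and it analyzes the limiting block. The underlying difficulty is that subnetworks are chosen by maximum cost labels, which jump when a link falls out of use.

The proof presented here works with the iterates themselves and assumes none of those lemmas. If a flow update gains little, then every approach that survives it is nearly a cheapest approach. It follows that the maximum cost labels $v$ satisfy

$$v_j^{\rm new}\le v_i^{\rm old}+t_{[i,j]}+\text{a small error}$$

on every link $[i,j]$ of the network, whether or not it belongs to the subnetwork. Adding these inequalities along a route gives the equilibrium conditions.

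Several ingredients are borrowed. Maximum cost labels, and the idea of following as many consecutive iterations as there are nodes, are due to Bar-Gera (2002). Identities like Eq. (8), and their use to obtain descent for small steps, go back to Gallager (1977) and Bertsekas et al. (1984). The shortest route recursion is that of Bellman (1958). Lemma 3 is a quantitative form of Lemma 4 of Bar-Gera and Boyce (2003), obtained by standard line search estimates (see, e.g., Nesterov, 2004). The contribution is the inequality displayed above and the direct argument built on it.

Section 2 states the model. Section 3 describes and analyzes the assignment steps. Section 4 treats the O–D update and proves the theorem. Section 5 draws consequences for solution accuracy, and Section 6 concludes.

## 2. Convex formulation of the combined model

Consider a network with nodes $N$, links $A$ and zones $Z\subseteq N$. Link $a$ has tail $a_t$ and head $a_h$. Nodes that cannot be reached from an origin are disregarded for that origin.

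A solution consists of O–D flows $d=\{d_{pq}\}$ and route proportions $\gamma=\{\gamma_{pqr}\}$, which form a probability distribution on the simple routes of each O–D pair. These determine total link flows $f$, link costs $t_a=t_a(f_a)$, additive route costs $c_{pqr}$, and average O–D costs $u_{pq}=\sum_r\gamma_{pqr}c_{pqr}$. The combined model is

$$\min_{d\in D,\ \gamma}\ G(d,\gamma)=T(f)+E(d),\qquad T(f)=\sum_{a\in A}\int_0^{f_a}t_a(z)\,dz. \tag{1}$$

The assumptions are as follows.

**(A1)** Each function $t_a$ is non-negative, non-decreasing and continuously differentiable.

**(A2)** $D$ is a convex set of non-negative arrays, and $E$ is strictly convex and continuously differentiable. The demand function $\Phi(u)=\operatorname{argmin}\{u\cdot d+E(d):d\in D\}$ is continuous and bounded.

This is the setting of Bar-Gera and Boyce (2003), except that constant link costs are also allowed. Non-negativity and differentiability of link costs are implicit there, since the algorithm uses the first to avoid cycles and the second to compute its direction.

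The algorithm produces only convex combinations of values of $\Phi$. Link flows are therefore bounded, O–D costs lie in a compact box $U$, and O–D flows lie in the compact set $K=\operatorname{conv}\Phi(U)\subseteq D$. Derivatives of $E$ are needed only on $K$, so the entropy function of the gravity model is covered. Let $L>0$ be a Lipschitz constant for all $t_a$ on the bounded range of link flows.

Throughout, $\|\cdot\|$ is the sum of absolute values. Constants, including those in $O(\cdot)$, depend only on the model and the parameters of the algorithm.

## 3. The origin-based assignment steps

Fix an origin $p$ and omit it from the notation where possible. The origin has an acyclic subnetwork $A_p$, in which no link enters $p$. Its approach proportions $\alpha_a\ge0$ vanish outside $A_p$ and sum to one over the links entering each node $j\ne p$. Route proportions are $\gamma_{pqr}=\prod_{a\in r}\alpha_a$. With $d_{pj}=0$ for $j\notin Z$, the link flows $x$ and node flows $g$ of this origin satisfy

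$$x_a=\alpha_a g_{a_h},\qquad g_j=d_{pj}+\sum_{a:\,a_t=j}x_a. \tag{2}$$

The average costs of approaches and nodes are

$$\mu_a=\sigma_{a_t}+t_a,\qquad \sigma_j=\sum_{a:\,a_h=j}\alpha_a\mu_a,\qquad \sigma_p=0. \tag{3}$$

Thus $\sigma_q=u_{pq}$ and $t\cdot x=\sum_j d_{pj}\sigma_j$.

Call a link *contributing* if $\alpha_a>0$. Let $v_j$ be the maximum cost of a route of contributing links from $p$ to $j$. Let $m_j$ be the minimum of $\mu_a$ over the links of $A_p$ entering $j$, with $m_p=v_p=0$. An average lies between the extremes, so

$$m_j\le\sigma_j\le v_j. \tag{4}$$

A **subnetwork update** retains the contributing links and adds every link $[i,j]$ with $v_i<v_j$. The label $v$ does not decrease along retained links and strictly increases along added ones, so no cycle is created. This update does not change $\alpha$, $\sigma$ or $v$.

A **flow update** chooses at each node $j\neq p$ a *basic* approach $b\in A_p$ with $\mu_b=m_j$. Write $e_a=\mu_a-m_{a_h}\ge0$ for $a\in A_p$, and use primes for updated flows, proportions and labels. For a step size $\lambda$, every other approach $a\in A_p$ to $j$ transfers to $b$ the proportion

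$$\delta_a=\min\left\{\alpha_a,\ \frac{\lambda e_a}{\kappa_a w_j}\right\}. \tag{5}$$

The terms in this rule are as follows.

- $\kappa_a$ is a second derivative estimate, kept within fixed bounds $0<\kappa_{\min}\le\kappa_a\le\kappa_{\max}$. Any continuous function of proportions and link cost derivatives qualifies once it is truncated below at a positive constant.
- $w_j$ is the node flow. It may be $g_j$, if all nodes are treated simultaneously, or $g'_j$, if they are treated in descending topological order.
- If $w_j=0$, then $\delta_a=\alpha_a$ when $e_a>0$, and $\delta_a$ is any number in $[0,\alpha_a]$ when $e_a=0$.

Set $\delta_b=0$ for basic approaches. In every case,

$$\kappa_a w_{a_h}\delta_a\le\lambda e_a,\qquad\text{with equality if }\alpha'_a>0. \tag{6}$$

The *boundary search* tries $\lambda=1,\frac12,\frac14,\dots$, recomputing the transfers each time. It accepts the first trial for which the flow change $\Delta=x'-x$ satisfies $t(f+\Delta)\cdot\Delta\le0$.

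Bar-Gera and Boyce (2003) only outline the flow update and refer to Bar-Gera (2002) for details. The rule above restates that update from memory. It is written broadly so that the results do not depend on the formula for $\kappa_a$, on tie breaking, or on the choice of $w_j$.

**Lemma 1.** *The boundary search terminates, and a flow update does not increase $G$. If it lowers $G$ by $\varepsilon^2$, where $\varepsilon\geq0$, then $\|\Delta\|=O(\varepsilon)$, and $e_a=O(\varepsilon)$ for every link with $\alpha'_a>0$.*

**Proof.** Consider any trial $\lambda$, and let $y=\max_{a\in A_p}\min(g_{a_h},g'_{a_h})\,\delta_a$. For a link $a$ with head $j$, Eq. (2) gives

$$\Delta_a=(g'_j-g_j)\alpha'_a+g_j(\alpha'_a-\alpha_a)=(g'_j-g_j)\alpha_a+g'_j(\alpha'_a-\alpha_a). \tag{7}$$

Using the expression with the smaller node flow in its last term, we get

$$|\Delta_a|\le|g'_j-g_j|+|A|y\le\sum_{\ell:\,\ell_t=j}|\Delta_\ell|+|A|y.$$

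List the links of $A_p$ in descending topological order of their heads. By induction the $i$th link has $|\Delta_a|\le2^{i-1}|A|y$, so $\|\Delta\|\le2^{|A|}|A|y$.

Conservation of flow gives $\sum_a x'_a(\sigma_{a_h}-\sigma_{a_t})=\sum_jd_{pj}\sigma_j=t\cdot x$. Hence, with all costs evaluated before the update,

$$t\cdot\Delta=\sum_a x'_a(\mu_a-\sigma_{a_h})=\sum_a g'_{a_h}(\alpha'_a-\alpha_a)\mu_a=-\sum_a g'_{a_h}\delta_ae_a. \tag{8}$$

By Eq. (6), the last sum is at least $\kappa_{\min}y^2/\lambda$. This in turn is at least $\theta\|\Delta\|^2/\lambda$, where $\theta=\kappa_{\min}(2^{|A|}|A|)^{-2}$. Therefore

$$\frac{d}{ds}T(f+s\Delta)=t(f+s\Delta)\cdot\Delta\le\Big(sL-\frac{\theta}{\lambda}\Big)\|\Delta\|^2,\qquad0\le s\le1. \tag{9}$$

Fix $\lambda_0\in\{1,\frac12,\frac14,\dots\}$ with $\lambda_0L\le\theta/2$. Taking $s=1$ shows that the search stops at some $\lambda\ge\lambda_0$. For the accepted trial, the derivative in Eq. (9) is non-positive at $s=1$, and hence on $[0,1]$ by convexity. On $[0,\lambda_0]$ it is at most $-\theta\|\Delta\|^2/2$. Integration gives $\varepsilon^2\ge\lambda_0\theta\|\Delta\|^2/2$.

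Finally, let $\alpha'_a>0$ and $j=a_h$. If $a$ is basic, then $e_a=0$. Otherwise $\alpha'_a-\alpha_a=-\delta_a$, and Eqs. (6) and (7) give

$$\lambda_0e_a\le\kappa_a w_j\delta_a\le\kappa_{\max}\big(|\Delta_a|+|g'_j-g_j|\big)\le\kappa_{\max}\|\Delta\|=O(\varepsilon).\qquad\square$$

The next lemma is the central step.

**Lemma 2.** *A flow update for origin $p$ that lowers $G$ by $\varepsilon^2$ gives $v'_j\le v_j+O(\varepsilon)$ at every node. If it directly follows a subnetwork update for $p$, then also*

$$v'_j\le v_i+t_{[i,j]}+O(\varepsilon)\qquad\text{for every link }[i,j]\in A. \tag{10}$$

**Proof.** Let $a=[i,j]$ be contributing after the update. By Lemma 1 and Eq. (4), its new cost is

$$t_a+O(\varepsilon)=m_j+e_a-\sigma_i+O(\varepsilon)\le m_j-m_i+O(\varepsilon).$$

Summing along any contributing route from $p$ to $j$ gives $v'_j\le m_j+O(\varepsilon)$. Since $m_j\le v_j$, the first claim follows.

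For the second claim, take any link $[i,j]\in A$. If $v_i<v_j$, the link has just been included in $A_p$, so $m_j\le\sigma_i+t_{[i,j]}\le v_i+t_{[i,j]}$. Otherwise $m_j\le v_j\le v_i\le v_i+t_{[i,j]}$. $\square$

## 4. Convergence of the algorithm for combined models

An **O–D update** keeps all proportions fixed and moves $d$ toward $\hat d=\Phi(u)$. Put $\varphi(s)=G(d+s(\hat d-d),\gamma)$. The new O–D flows are $d+\lambda(\hat d-d)$, where $\lambda$ is the first of $1,\frac12,\frac14,\dots$ with $\varphi'(\lambda)\le0$. Fig. 1 shows the complete algorithm.

```
Start with d = Φ(free flow minimum O–D costs), assigned to
minimum cost trees A_p.

Main iteration k = 0, 1, 2, ...
    O–D update
    for each origin: subnetwork update, then flow update
    repeat a fixed number of times (possibly zero):
        for each origin: flow update
```

Fig. 1. The algorithm of Bar-Gera and Boyce (2003).

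Define the demand gap at the current solution by

$$\eta=u\cdot(d-\hat d)+E(d)-E(\hat d)=\max_{d^\circ\in D}\{u\cdot(d-d^\circ)+E(d)-E(d^\circ)\}\ge0. \tag{11}$$

**Lemma 3.** *The step size search of an O–D update terminates, and the update does not increase $G$. If it lowers $G$ by $\varepsilon^2$, then $\eta=O(\varepsilon)$ and every link cost changes by $O(\varepsilon)$.*

**Proof.** With $\gamma$ fixed, $f$ is linear in $d$, and the gradient of $T$ with respect to $d$ is $u$. The Lipschitz bound on $t$ and the convexity of $E$ give

$$\varphi(s)\le\varphi(0)-s\eta+Cs^2,\qquad0\le s\le1,$$

for a constant $C>0$. Since $K$ is compact, we may choose $C$ so that $\eta\le2C$ always holds.

If $\eta=0$, then $\hat d=d$ and there is nothing to prove. Otherwise $\varphi'(0)<0$, so the search terminates. It ends with $\varphi'(\lambda)\le0$, and with either $\lambda=1$ or $\varphi'(2\lambda)>0$. The convex function $\varphi$ thus attains its minimum over $[0,1]$ at some $s^*\in[\lambda,2\lambda]$. By convexity, and by comparison with $s=\eta/(2C)$,

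$$\varepsilon^2=\varphi(0)-\varphi(\lambda)\ge\tfrac12\big(\varphi(0)-\varphi(s^*)\big)\ge\frac{\eta^2}{8C}.$$

Let $f'$ be the new link flows. Using $\varphi'(\lambda)\le0$ and then the convexity of $E$,

$$\varepsilon^2\ge\varphi(0)-\varphi(\lambda)+\lambda\varphi'(\lambda)\ge\sum_a\int_{f'_a}^{f_a}\big(t_a(z)-t_a(f'_a)\big)\,dz.$$

Because $t_a$ is monotone with slope at most $L$, each integral is at least the area of a triangle with height $H_a=|t_a(f_a)-t_a(f'_a)|$ and base $H_a/L$. Hence $H_a^2\le2L\varepsilon^2$. $\square$

A superscript $k$ now denotes the value at the start of main iteration $k$.

**Theorem 1.** *Under (A1) and (A2), the algorithm in Fig. 1, with the updates defined above, converges to the optimal solution of the model in Eq. (1). Specifically:*

- *$G^k$ tends to the minimum value $G^*$, and every limit point of $(d^k,\gamma^k)$ is optimal;*
- *$d^k$ tends to the unique optimal O–D flows;*
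- *on every link with strictly increasing cost, $f^k_a$ tends to the unique optimal link flow.*

**Proof.** By Lemmas 1 and 3, $G^k$ is non-increasing, and it is bounded below by $\min_KE$. With $n=|N|$ and $k\ge n$, it follows that

$$\omega_k=(G^{k-n}-G^{k+1})^{1/2}\to0.$$

Iterations $k-n,\dots,k$ contain a bounded number of updates, and each lowers $G$ by at most $\omega_k^2$. By Lemmas 1 and 3, $\eta^k=O(\omega_k)$, and link costs stay within $O(\omega_k)$ of $t^k$ throughout these iterations.

Fix an origin $p$. None of these updates raises one of its labels $v_j$ by more than $O(\omega_k)$. For flow updates of $p$ this is Lemma 2, and all other updates leave the contributing links of $p$ unchanged. Moreover, every iteration contains an update to which Eq. (10) applies. Consequently

$$v_j^{l+1}\le v_i^l+t^k_{[i,j]}+O(\omega_k)\qquad\text{for all }[i,j]\in A,\quad k-n\le l<k.$$

Let $r$ be any simple route from $p$ to $q$. It has fewer than $n$ links. Apply the inequality to its successive links in successive iterations, ending with $l=k-1$. Since $v_p=0$, the sum gives

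$$u^k_{pq}\le v_q^k\le c^k_{pqr}+O(\omega_k). \tag{12}$$

Now let $(d^\circ,\gamma^\circ)$ be any feasible solution, with link flows $f^\circ$. We have $t^k\cdot f^k=u^k\cdot d^k$, while Eq. (12) gives $t^k\cdot f^\circ\ge u^k\cdot d^\circ-O(\omega_k)\|d^\circ\|$. By the convexity of $T$ and Eq. (11),

$$\begin{aligned}
G^k-G(d^\circ,\gamma^\circ)&\le t^k\cdot(f^k-f^\circ)+E(d^k)-E(d^\circ)\\
&\le\eta^k+O(\omega_k)\|d^\circ\|=O(\omega_k)\,(1+\|d^\circ\|).
\end{aligned} \tag{13}$$

Thus $G^k$ tends to the infimum of $G$. The iterates lie in a compact set of feasible solutions, so limit points exist and are optimal.

If two optimal solutions differed in $d$, or in the flow on a link with strictly increasing cost, averaging their route flows would lower $G$. These quantities therefore have only one limit point, and they converge. $\square$

Optimal route proportions are not unique in general. For that reason the statement about them concerns limit points, as it does in the original proof.

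Taking $D$ to be a single point gives convergence of fixed demand assignment. The multimodal example of Bar-Gera and Boyce (2003) requires only a change of notation. There the road O–D flows are $d^{\rm auto}/{\rm aof}+d^{\rm truck}$, where aof is the auto occupancy factor, and $T$ is multiplied by aof. Costs that do not depend on flow can be included in $E$. The gradient of ${\rm aof}\cdot T$ with respect to $d^{\rm auto}$ is still the average road cost, and the fixed truck flows cancel in Eq. (13), apart from an $O(\omega_k)$ term.

## 5. Solution accuracy

Eq. (12) shows that the excess cost of every used route is $O(\omega_k)$. Hence the maximum excess cost tends to zero, and not only the average excess cost. Eq. (13) also yields a rate.

**Corollary 1.** *Under the assumptions of Theorem 1, $G^k-G^*=O(1/k)$.*

**Proof.** Let $z_l=G^{l(n+1)}-G^*$. Apply Eq. (13) to an optimal solution, with $k=l(n+1)+n$. This gives $z_{l+1}^2\le B(z_l-z_{l+1})$ for a constant $B>0$. As long as $z_{l+1}>0$, it follows that

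$$\frac1{z_{l+1}}-\frac1{z_l}\ge\frac1{B+z_{l+1}}\ge\frac1{B+z_0}.$$

Thus $z_l\le(B+z_0)/l$, and the monotonicity of $G^k$ completes the proof. $\square$

The constant obtained in this way is exponential in the number of links, so it is not a practical estimate of running time.

## 6. Conclusions and future research

For convex combined models satisfying (A1) and (A2), convergence of the origin-based algorithm has a direct explanation. The step size of the boundary search stays away from zero, so an approach that is noticeably too expensive cannot survive an update that gains little. The subnetwork rule then makes the maximum cost labels obey the shortest route recursion up to a vanishing error. The O–D update closes the remaining gap.

It would be useful to find constants that reflect the observed speed of the algorithm. Models without a convex objective are not covered here, since the proof uses the decrease of $G$ to control every error term.
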